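# The Collaring Method and the Optimal Points of Least Violation of a Convex Program

Claude

*Autonomous unpublished manuscript*

Burke's collaring method is a sequential quadratic programming method aimed at minimizing the objective over the points of least constraint violation. At an infeasible point, however, the stationarity condition that it is known to reach does not involve the objective. We determine when the objective is in fact minimized. Let $\lambda$ be the required fraction of the best linearized decrease in the violation, $\rho_i$ the radius on which that decrease is computed, and $\theta$ the weight of the quadratic term in the penalty test. For convex programs with locally Lipschitz derivatives, every cluster point of every bounded run, continued past stationary points, is an optimal point of least violation if $\lambda<1$, $\theta<1$, $\rho_i\to0$, and $\sum\rho_i=\infty$. No multiplier or error bound is assumed, and the norms are arbitrary. All four conditions are necessary when the radii are nonincreasing, at most halve at each iteration, and are at most half the step bound. The original method violates two of them, and it fails from an open set of starting points on a program with one convex quadratic constraint.

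## 1. INTRODUCTION

Our subject is the possibly infeasible program

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C,\ x\in X.$$

Here $C\subset\mathbb R^m$ and $X\subset\mathbb R^n$ are nonempty closed convex sets, and $f$ and $g$ have locally Lipschitz derivatives on an open set containing $X$. Put

$$\varphi(x):=\operatorname{dist}(g(x)\,|\,C),\qquad \varphi^*:=\inf_X\varphi,\qquad S:=\{x\in X:\varphi(x)=\varphi^*\}.$$

Burke [2] proposed that NLP, feasible or not, be understood as the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{1.1}$$

His *collaring method* is a sequential quadratic programming (SQP) method in which the linearized constraint is only required to lie in a neighborhood, or collar, of $C$. He proved that a bounded sequence of iterates has a cluster point that is a Kuhn–Tucker point, a Fritz John point, or an infeasible stationary point of $\varphi$. When NLP is infeasible, every point of $S$ is of the third kind, including the worst one. We therefore ask whether the method solves (1.1), at least when the program is convex.

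The answer depends on three parameters. Each step must achieve a fraction $\lambda$ of the largest decrease in the linearized violation on a ball of radius $\rho_i$. The penalty parameter is raised unless the predicted decrease in the penalty function is at least $\theta d^THd$. We show that on convex programs all cluster points of all bounded runs solve (1.1) if

$$\lambda<1,\qquad \theta<1,\qquad \rho_i\to0,\qquad \sum_i\rho_i=\infty. \tag{1.2}$$

Under a mild regularity assumption on the radii, the converse also holds (Theorem 8.1).

The algorithm of [2] has $\theta=1$ and radii bounded away from zero, and either feature alone can cause failure. With $\lambda,\theta<1$ and a fixed radius $\rho$, the worst limiting error in the objective on convex programs is of exact order $\sqrt\rho$. On the other hand, the restriction $\lambda<1$, introduced in [2] to secure multipliers for the subproblems, turns out to be indispensable for (1.1).

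Related SQP methods [3, 4, 5, 11, 16] also guarantee, in the infeasible case, stationarity for the violation. The closest in purpose is that of Fu and Chen [12]. It reaches a Fritz John point of a least-violation problem, and so leaves open an alternative in which the objective plays no part. We know of no earlier SQP method that has been shown to solve (1.1) for general convex programs.

Methods of other kinds do address (1.1). Chiche and Gilbert [8] and Dai and Zhang [10] study successive minimization of augmented Lagrangians, with the violation measured in the Euclidean norm. Cabot [6] and Solodov [17] treat convex bilevel problems by giving the objective a prescribed weight that vanishes and is not summable. The last two conditions in (1.2) have the same form, but they slow the decrease of the violation instead.

For a smooth lower-level function, the dynamic barrier method [7, 13] uses a subproblem close to the collar subproblem with what amounts to a vanishing radius. Vanishing radii also occur in [9], for another purpose. Our convergence theorem allows any norms, any closed convex $C$ and $X$, matrices that vary freely in a compact positive definite set, and a line search with an automatically adjusted penalty. On convex programs it also allows the ordinary SQP subproblem, with a step bound, whenever that subproblem is consistent. We prove no rate of convergence, and we do not claim convergence to a single point when (1.1) has several solutions.

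Section 2 gives a stationarity condition for (1.1) that involves $f$. Sections 3 and 4 contain estimates for the subproblems and the penalty parameter. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 explains the failure caused by a fixed radius, and Section 8 proves the necessity of (1.2).

The following notation is used.

- $|\cdot|$ is a given norm on $\mathbb R^n$ or $\mathbb R^m$, $\mathbb B$ is its closed unit ball, and $|\cdot|_0$ is its dual. The Euclidean norm is $|\cdot|_2$.
- $\|H\|:=\max\{|Hv|_0:|v|\le1\}$.
- $\operatorname{rec}C$ is the recession cone of $C$.
- The step bound $\beta>0$ and the parameters $\lambda,\theta\in(0,1]$ and $\mu\in(0,\frac12)$ are fixed.

## 2. STATIONARITY CONDITIONS FOR (1.1)

For $x\in X$ let $\ell(x,d):=\operatorname{dist}(g(x)+g'(x)d\,|\,C)$. This function is convex in $d$, and $\ell(x,0)=\varphi(x)$. Hence each compact convex subset of $X$ has a constant $L_g\ge0$, equal to zero if $g$ is affine, such that

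$$\varphi(x+\tau d)\le\varphi(x)+\tau[\ell(x,d)-\varphi(x)]+L_g\tau^2|d|^2 \tag{2.1}$$

whenever $x$ and $x+d$ lie in that subset and $0\le\tau\le1$. Define

$$\begin{aligned}
\chi(x,\rho)&:=\varphi(x)-\min\{\ell(x,d):d\in[X-x]\cap\rho\mathbb B\},\\
V(x)&:=\{v\in[X-x]\cap\beta\mathbb B:\ell(x,v)\le\varphi(x)\},\\
\pi(x)&:=\max\{-\nabla f(x)^Tv:v\in V(x)\}.
\end{aligned}$$

Both $\chi$ and $\pi$ are nonnegative. The function $\chi(\cdot,\beta)$ is continuous on $X$ [2, Proposition 3.2], and by (2.1) it vanishes on $S$. The next definition adapts to (1.1) the approximate gradient projection condition of Martínez and Svaiter [14].

**DEFINITION 2.2.** A point $\bar x\in X$ is *asymptotically stationary* for (1.1) if $\chi(\bar x,\beta)=0$ and $\pi(x_k)\to0$ for some sequence $x_k\to\bar x$ in $X$.

We call NLP *convex* if $f$ is convex on $X$ and

$$g((1-t)x+tz)-(1-t)g(x)-tg(z)\in\operatorname{rec}C\qquad(x,z\in X,\ 0\le t\le1).$$

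This covers convex inequalities, affine equations, and convex conic constraints.

Adding an element of $\operatorname{rec}C$ does not increase the distance to $C$. Thus $\varphi$ and $S$ are convex when NLP is. Dividing the inclusion by $t$ and letting $t\downarrow0$ gives $g(x)+g'(x)(z-x)-g(z)\in\operatorname{rec}C$. Hence $\ell(x,z-x)\le\varphi(z)$, and so

$$\ell(x,t(z-x))\le\varphi(x)-t[\varphi(x)-\varphi(z)]\qquad(x,z\in X,\ 0\le t\le1). \tag{2.3}$$

**PROPOSITION 2.4.** (1) *Every solution of* (1.1) *is asymptotically stationary.*

(2) *If NLP is convex, the converse holds. Moreover, for $x,z\in X$ and $R\ge\max\{\beta,|z-x|\}$,*

$$\varphi(x)-\varphi(z)\le\frac R\beta\chi(x,\beta),\qquad\text{and}\qquad f(x)-f(z)\le\frac R\beta\pi(x)\ \text{ if }z\in S. \tag{2.5}$$

*Proof.* (1) Let $\bar x$ solve (1.1), so that $\chi(\bar x,\beta)=0$. Let $x_k$ minimize $f(x)+|x-\bar x|_2^2+k\varphi(x)$ over $X\cap(\bar x+\mathbb B)$. Then

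$$f(x_k)+|x_k-\bar x|_2^2+k[\varphi(x_k)-\varphi^*]\le f(\bar x).$$

Any cluster point $\hat x$ therefore lies in $S$ and satisfies $f(\hat x)+|\hat x-\bar x|_2^2\le f(\bar x)\le f(\hat x)$. Thus $x_k\to\bar x$. For large $k$, minimality and (2.1) give $[\nabla f(x_k)+2(x_k-\bar x)]^Tv\ge0$ for all $v\in V(x_k)$. Hence $\pi(x_k)\to0$.

(2) Take $v=(\beta/R)(z-x)$. The first inequality in (2.5) follows from (2.3). If $z\in S$, then $v\in V(x)$, and the second follows from the convexity of $f$. Together they give the converse. ∎

*Remark.* The condition has content without convexity. Suppose that $\bar x\in\operatorname{int}X$, that $g$ is $C^2$, and that $\operatorname{dist}(\cdot|C)$ is affine near $g(\bar x)$. Suppose also that the critical points of $\varphi$ near $\bar x$ form a smooth manifold whose tangent space at $\bar x$ is $T=\ker\nabla^2\varphi(\bar x)$. Expanding $\nabla\varphi$ about the nearest point of the manifold shows that its limiting directions at $\bar x$ are orthogonal to $T$. So, for any $x_k\to\bar x$, every short $v\in T$ is a limit of vectors $v_k\perp\nabla\varphi(x_k)$, and these lie in $V(x_k)$. Asymptotic stationarity then forces $\nabla f(\bar x)\perp T$.

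## 3. THE SUBPROBLEMS

Let $x\in X$, let $0<\rho\le\beta$, and let $H$ be symmetric and positive definite. The direction $d$ is the minimizer of $\nabla f(x)^Tv+\frac12v^THv$ over

$$D:=\{v\in[X-x]\cap\beta\mathbb B:\ell(x,v)\le\kappa\}.$$

Two choices of $\kappa$ are allowed. A *collar step* uses Burke's value $\kappa=\varphi(x)-\lambda\chi(x,\rho)$. A *classical step* uses $\kappa=0$, and is available only if $D$ is then nonempty. In both cases the convexity of $\ell(x,\cdot)$ gives

$$\nu:=\varphi(x)-\kappa\ge\lambda\chi(x,\rho)\ge\frac{\lambda\rho}{\beta}\chi(x,\beta). \tag{3.1}$$

Let $h>0$ and $G$ satisfy $v^THv\ge h|v|^2$ for all $v$ and $G\ge|\nabla f(x)|_0+\beta\|H\|$.

**LEMMA 3.2.** *One has $\nabla f(x)^Td+d^THd\le G\operatorname{dist}(0|D)$. Also, for every $v\in\beta\mathbb B$,*

$$-\nabla f(x)^Tv\le G\,[\operatorname{dist}(v|D)+2|d|].$$

*Proof.* Put $w=\nabla f(x)+Hd$, so that $|w|_0\le G$. By optimality, $w^Td\le w^Tv'$ for all $v'\in D$. Hence $w^Td\le w^Tv+G\operatorname{dist}(v|D)$ for every $v$. Taking $v=0$ gives the first claim. The second follows because $-w^Td\le G|d|$ and $d^THv\le G|d|$. ∎

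**LEMMA 3.3.** (1) *For a collar step,*

$$\operatorname{dist}(0|D)\le\lambda\rho\qquad\text{and}\qquad(1-\lambda)\pi(x)\le G(\lambda\rho+2|d|).$$

(2) *Suppose that NLP is convex, $z\in S$, $\kappa\ge\varphi^*$, and $\delta:=\operatorname{dist}(x|S)\le\beta/2$. If $R\ge\max\{\beta,|z-x|\}$, then for either kind of step*

$$\operatorname{dist}(0|D)\le\delta\qquad\text{and}\qquad f(x)-f(z)\le\frac{2RG}{\beta}(\delta+2|d|).$$

*Proof.* (1) Let $e$ attain the minimum defining $\chi(x,\rho)$. For $v\in V(x)$, convexity gives $\lambda e+(1-\lambda)v\in D$, so $\operatorname{dist}((1-\lambda)v|D)\le\lambda\rho$. Take $v=0$ for the first claim, and apply Lemma 3.2 to $(1-\lambda)v$ for the second.

(2) By (2.3), $D\supset[S-x]\cap\beta\mathbb B$. Let $\bar x$ be a point of $S$ nearest to $x$, and put $t=\beta/(2R)$. Then $D$ contains both $\bar x-x$ and $t(z-x)+(1-t)(\bar x-x)$. Thus $0$ and $t(z-x)$ are within distance $\delta$ of $D$. Apply Lemma 3.2 to $t(z-x)$ and use the convexity of $f$. ∎

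## 4. THE PENALTY PARAMETER

Let $P_\alpha:=f+\alpha\varphi$ and $N:=\nabla f(x)^Td+\theta d^THd$. The current parameter $\alpha>0$ is replaced by

$$\alpha^+:=\begin{cases}\alpha,&\text{if }N\le\alpha\nu,\\ \max\{N/\nu,\,2\alpha\},&\text{otherwise.}\end{cases} \tag{4.1}$$

This is well defined: if $\nu=0$, then $0\in D$, and $N\le0$ by Lemma 3.2. For $\theta=1$ it is the rule of [2, Sect. 5]. Tests with $\theta=\frac12$ are also in common use [15, Sect. 18.3]. In every case,

$$\Delta:=\nabla f(x)^Td+\alpha^+[\ell(x,d)-\varphi(x)]\le\nabla f(x)^Td-\alpha^+\nu\le-\theta d^THd. \tag{4.2}$$

We cannot expect the penalty parameter to remain bounded, since (1.1) need not have a multiplier. The next lemma takes the place of such a bound.

**LEMMA 4.3.** *Suppose that $\alpha^+>\alpha$.*

(1) *One has $\alpha^+\nu\le2G\operatorname{dist}(0|D)$ and $(1-\theta)h|d|^2\le G\operatorname{dist}(0|D)$.*

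(2) *If NLP is convex, then for every $z\in X$,*

$$\alpha^+[\varphi(x)-\varphi(z)]\le2G\max\{|z-x|,\operatorname{dist}(0|D)\}.$$

*Proof.* (1) Since $N>\alpha\nu$, we have $\alpha^+\nu\le2N$. By Lemma 3.2,

$$0<N\le G\operatorname{dist}(0|D)-(1-\theta)h|d|^2.$$

(2) Put $u=\varphi(x)-\varphi(z)$. If $u\le\nu$, use part (1). Otherwise let $v=(\nu/u)(z-x)$. Then $x+v\in X$, and $\ell(x,v)\le\kappa$ by (2.3). So either $v\in D$ or $|v|>\beta$, and in both cases $\operatorname{dist}(0|D)\le|v|$. Part (1) now gives $\alpha^+u\le2G|z-x|$. ∎

## 5. THE ALGORITHM

*Initialization.* Choose $x_0\in X$, $\alpha_0>0$, radii $\rho_i\in(0,\beta]$, and a compact set $\mathcal H$ of symmetric positive definite matrices.

*The Iteration.* Choose $H_i\in\mathcal H$, and choose a collar step or, if available, a classical step. Let $\kappa_i,D_i,d_i,\nu_i,\Delta_i$ and $\alpha_{i+1}=\alpha_i^+$ be the quantities of Sections 3 and 4 for $(x_i,\rho_i,H_i,\alpha_i)$. Let $\tau_i$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that

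$$P_{\alpha_{i+1}}(x_i+\tau d_i)\le P_{\alpha_{i+1}}(x_i)+\mu\tau\Delta_i, \tag{5.1}$$

and set $x_{i+1}=x_i+\tau_id_i$.

The search terminates by (2.1) and (4.2). A sequence generated in this way is called a *run*.

*Remarks.* (1) With collar steps, $\theta=1$, $\lambda<1$, and a constant radius $\rho<\beta$, this is an instance of the algorithm of [2], except that we do not stop at stationary points. Such a stop would accept every point of $S$ when NLP is infeasible. None of the counterexamples in Section 8 has a stationary iterate.

(2) Every run is bounded if $X$ is bounded. The same holds if NLP is convex, $S$ is nonempty and bounded, and $\inf_Xf$ is finite. In that case $\varphi(x_i)+[f(x_i)-\inf_Xf]/\alpha_i$ is nonincreasing, and $\varphi$ has bounded level sets in $X$.

Along a bounded run, $G$, $h$, and $L_g$ can be chosen independently of $i$.

**LEMMA 5.2.** *For a bounded run there is an $L_f>0$ such that*

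$$\tau_i\ge\min\Big\{1,\frac{(1-\mu)\theta h}{2(L_f+\alpha_{i+1}L_g)}\Big\},\qquad P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_{i+1}}(x_i)-\mu\theta h\tau_i|d_i|^2. \tag{5.3}$$

*If in addition $\{\alpha_i\}$ is bounded and $\sum\rho_i=\infty$, then $d_i\to0$, $\varphi(x_i)$ converges, and $\liminf\chi(x_i,\beta)=0$.*

*Proof.* By (2.1) and the corresponding expansion of $f$,

$$P_{\alpha_{i+1}}(x_i+\tau d_i)\le P_{\alpha_{i+1}}(x_i)+\tau\Delta_i+(L_f+\alpha_{i+1}L_g)\tau^2|d_i|^2.$$

Since $\Delta_i\le-\theta h|d_i|^2$, this yields (5.3).

A bounded sequence $\{\alpha_i\}$ is eventually constant. Then $\underline\tau:=\inf\tau_i>0$ and $\sum|d_i|^2<\infty$. By (2.1),

$$\varphi(x_{i+1})\le\varphi(x_i)-\underline\tau\nu_i+L_g|d_i|^2.$$

Hence $\varphi(x_i)$ converges and $\sum\nu_i<\infty$. By (3.1), $\sum\rho_i\chi(x_i,\beta)<\infty$, which gives the last claim. ∎

## 6. CONVERGENCE

Let $I:=\{i:\alpha_{i+1}>\alpha_i\}$. This set is infinite exactly when $\alpha_i\to\infty$. The first result does not require convexity.

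**THEOREM 6.1.** *If* (1.2) *holds, then every bounded run of collar steps has a cluster point that is asymptotically stationary for* (1.1).

*Proof.* By Lemma 3.3(1) and the continuity of $\chi(\cdot,\beta)$, it suffices to find a subsequence along which $d_i\to0$ and $\chi(x_i,\beta)\to0$. If $I$ is finite, Lemma 5.2 provides one. If $I$ is infinite, then (3.1) and Lemmas 3.3(1) and 4.3(1) give

$$\alpha_{i+1}\chi(x_i,\beta)\le2G\beta,\qquad(1-\theta)h|d_i|^2\le G\lambda\rho_i\qquad(i\in I),$$

so $I$ itself serves. ∎

For convex programs the conclusion extends to all cluster points.

**THEOREM 6.2.** *Let NLP be convex, let $\sum\rho_i=\infty$, and let $\{x_i\}$ be a bounded run.*

(1) *The set $S$ is nonempty and $\varphi(x_i)\to\varphi^*$.*

(2) *Suppose that $\lambda<1$ and $\theta<1$. Let $r=\lambda\limsup\rho_i$, $z\in S$, and $R=\max\{\beta,\sup_i|z-x_i|\}$. Then*

$$\limsup_i f(x_i)\le f(z)+2Gr+\frac{RG}{(1-\lambda)\beta}\left(r+2\sqrt{\frac{Gr}{(1-\theta)h}}\right). \tag{6.3}$$

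(3) *Every cluster point of the run solves* (1.1) *in each of the following cases:*

- (a) *$\lambda<1$, $\theta<1$, and $\rho_i\to0$;*
- (b) *$\theta<1$ and NLP is feasible;*
- (c) *$g$ is affine.*

*Proof.* When $I$ is infinite and $j$ is large, let $i=i(j)$ be the largest element of $I$ not exceeding $j$. Iterations $i,\dots,j$ all use the parameter $\alpha_{i+1}=\alpha_{j+1}$. So (5.3) and Lemma 4.3(2) give, for every $y\in X$,

$$f(x_j)+\alpha_{j+1}[\varphi(x_j)-\varphi(y)]\le f(x_i)+2G\max\{|y-x_i|,\operatorname{dist}(0|D_i)\}. \tag{6.4}$$

*Part* (1). If $I$ is infinite, divide (6.4) by $\alpha_{j+1}$ to get $\limsup\varphi(x_j)\le\varphi(y)$ for every $y\in X$. If $I$ is finite, the same inequality follows from Lemma 5.2 and (2.5). Thus $\varphi(x_i)\to\varphi^*$, and all cluster points lie in $S$.

In particular, $\delta_i:=\operatorname{dist}(x_i|S)\to0$ and $\chi(x_i,\beta)\to0$. Taking for $y$ in (6.4) a point of $S$ nearest to $x_i$, we obtain

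$$f(x_j)\le f(x_i)+2G\max\{\delta_i,\operatorname{dist}(0|D_i)\},\qquad i=i(j). \tag{6.5}$$

Now fix $z\in S$ and define $R$ as in (2). For part (3) it is enough to show that $\limsup f(x_i)\le f(z)$.

*Part* (3b). Here $\kappa_i\ge0=\varphi^*$, so Lemma 3.3(2) applies for large $i$. If $I$ is finite, then $d_i\to0$, and the claim follows. If $I$ is infinite, then $\operatorname{dist}(0|D_i)\le\delta_i\to0$, and Lemma 4.3(1) gives $d_i\to0$ along $I$. Hence $\limsup_{i\in I}f(x_i)\le f(z)$, and (6.5) extends this to the whole sequence.

*Parts* (2) *and* (3a). In view of (3b), we may assume that $\varphi^*>0$. A classical step requires $\chi(x_i,\beta)=\varphi(x_i)\ge\varphi^*$, so only finitely many occur. For large $i$, Lemma 3.3(1) and (2.5) give

$$\operatorname{dist}(0|D_i)\le\lambda\rho_i,\qquad f(x_i)-f(z)\le\frac{RG}{(1-\lambda)\beta}(\lambda\rho_i+2|d_i|).$$

If $I$ is finite, then $d_i\to0$, and (6.3) follows. If $I$ is infinite, then $(1-\theta)h|d_i|^2\le G\lambda\rho_i$ for large $i\in I$, and (6.3) follows from (6.5). Part (3a) is the case $r=0$.

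*Part* (3c). Now $\ell(x,d)=\varphi(x+d)$. Hence $\kappa_i\ge\varphi^*$, the sequence $\varphi(x_i)$ is nonincreasing, and Lemma 3.3(2) applies for large $i$.

Put $\varepsilon_j=\alpha_{j+1}[\varphi(x_j)-\varphi^*]$. Then $\varepsilon_j\to0$. This is clear if $I$ is finite. Otherwise, Lemma 4.3(2) gives $\varepsilon_j\le\varepsilon_{i(j)}\le2G\delta_{i(j)}$ for large $j$.

Since $L_g=0$, the step lengths are bounded away from zero. With $e_j=f(x_j)-f(z)$, there is therefore a $c>0$ such that, for large $j$,

$$e_{j+1}\le e_j+\varepsilon_j-c|d_j|^2,\qquad e_j\le\frac{2RG}\beta(\delta_j+2|d_j|).$$

Fix $\eta>0$. For large $j$, if $e_j\ge\eta$, then $e_{j+1}$ is smaller than $e_j$ by a fixed positive amount. If $e_j<\eta$, then $e_{j+1}<2\eta$. Thus $\limsup e_j\le2\eta$, and $\eta$ was arbitrary. ∎

*Remark.* Part (3c) applies to the parameters of [2]. So, on bounded runs and without its stopping rule, the original method solves (1.1) for linear, convex quadratic, and linear semidefinite programs.

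## 7. RADII BOUNDED AWAY FROM ZERO

For nonlinear $g$, a fixed radius can force the iterates into $S$ with a finite total step length. The objective then has almost no opportunity to act. Convexity is not assumed in this section.

**THEOREM 7.1.** *Suppose that $\inf\rho_i>0$ and $\bar x\in S\cap\operatorname{int}X$. Suppose also that $g$ is real analytic near $\bar x$ and that $\operatorname{dist}(\cdot|C)$ is affine near $g(\bar x)$. Then there are $\varepsilon,K,p>0$ and a neighborhood $W$ of $\bar x$, independent of $f$ and $\alpha_0$, with the following property. If $|\nabla f|_0\le\varepsilon$ on $X\cap(\bar x+2\beta\mathbb B)$, $x_0\in W$, and $x_0,\dots,x_k\notin S$, then*

$$|x_{k+1}-x_0|\le\beta\sum_{i=0}^k\tau_i\le K[\varphi(x_0)-\varphi^*]^p.$$

*Proof.* The function $\varphi$ is analytic near $\bar x$. By the Łojasiewicz gradient inequality, there are $c>0$, $p\in(0,1)$, and a ball $U\subset\bar x+\beta\mathbb B$ about $\bar x$ on which

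$$|\nabla\varphi|_0\ge c(\varphi-\varphi^*)^{1-p}.$$

Shrink $U$ and choose $0<\sigma\le\inf\rho_i$ so that $x+v\in X$ and $\ell(x,v)=\varphi(x)+\nabla\varphi(x)^Tv$ for $x\in U$ and $|v|\le\sigma$. By convexity, $\ell(x,v)\ge\varphi(x)+\nabla\varphi(x)^Tv$ for all $v$. Put $\varepsilon=\mu\theta h\lambda\sigma/5$, where $h$ is valid for all of $\mathcal H$.

Let $x_i\in U\setminus S$. Then $\nabla\varphi(x_i)\ne0$ and

$$\lambda\sigma|\nabla\varphi(x_i)|_0\le\nu_i\le\varphi(x_i)-\ell(x_i,d_i)\le|\nabla\varphi(x_i)|_0|d_i|.$$

Hence $|d_i|\ge\lambda\sigma$, and (4.2) gives

$$\alpha_{i+1}\nu_i\ge(\theta h\lambda\sigma-\varepsilon)|d_i|\ge(4\varepsilon/\mu)|d_i|.$$

Write $u_i=\varphi(x_i)-\varphi^*$. From (5.1) and the bound on $\nabla f$,

$$\alpha_{i+1}(u_i-u_{i+1})\ge\tau_i(\mu\alpha_{i+1}\nu_i-2\varepsilon|d_i|)\ge\tfrac12\mu\tau_i\alpha_{i+1}\nu_i.$$

Thus $u_i-u_{i+1}\ge\frac12\mu\lambda\sigma c\,\tau_iu_i^{1-p}$. We conclude by the summation argument of Absil, Mahony, and Andrews [1]. By concavity,

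$$u_i^p-u_{i+1}^p\ge\tfrac12p\mu\lambda\sigma c\,\tau_i.$$

Summing gives the assertion with $K=2\beta/(p\mu\lambda\sigma c)$, provided $x_0,\dots,x_k\in U$. Choose $W$ so small that $x_0+Ku_0^p\mathbb B\subset U$ for all $x_0\in W$. The proviso then holds by induction. ∎

*Remarks.* (1) The algorithm of [2] stops upon reaching $S$ when $\varphi^*>0$. In the setting of the theorem, its output therefore tends to $\bar x$ as $x_0\to\bar x$, however far $\bar x$ is from solving (1.1). Any objective meets the gradient bound after multiplication by a small constant, which does not change the solutions of (1.1).

(2) The hypothesis on $\operatorname{dist}(\cdot|C)$ holds for a single violated inequality. With the $l_1$-norm it holds for any system of equations and inequalities in which no component of $g(\bar x)$ is zero.

(3) The proof uses only $d_i\in D_i$, (4.2), and (5.1). No other choice of direction within the collar can avoid the effect.

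## 8. NECESSITY OF THE CONDITIONS

**THEOREM 8.1.** *Suppose that $\rho_i/2\le\rho_{i+1}\le\rho_i\le\beta/2$ for all $i$. The following are equivalent.*

(1) *Condition* (1.2) *holds.*

(2) *For every convex NLP, all norms, and every $\mathcal H$, each cluster point of each bounded run solves* (1.1).

(3) *For every NLP, all norms, and every $\mathcal H$, each bounded run of collar steps has an asymptotically stationary cluster point.*

Theorems 6.1 and 6.2 show that (1) implies (2) and (3). For the converse, we take each of the four conditions in turn and assume that it fails. We then exhibit a convex program and a run of collar steps converging to a point that does not solve (1.1). By Proposition 2.4, this contradicts both (2) and (3). In all the examples, the norms are maximum norms and $C$ is the nonpositive orthant.

**EXAMPLE 8.2** ($\sum\rho_i<\infty$). Let $X=\mathbb R$, $f=0$, $g(x)=x$, and $H_i=1$. Then $d_i$ is the shortest element of $D_i$, so $|d_i|\le\lambda\rho_i$. If $x_0>\lambda\sum\rho_i$, the run converges to a positive number, which is not in $S$.

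**EXAMPLE 8.3** ($\lambda=1$). Write $x=(a,b)$, and let $X=[-1,1]\times[-\frac12,\frac12]$, $f=b$, and

$$g(a,b)=\Big(1-a,\ \ 1+\frac{a^2}{1+b},\ \ 1+\frac{a^2}{1-b}\Big).$$

The components are convex on $X$. Here $S=\{0\}\times[-\frac12,\frac12]$, and the solution of (1.1) is $(0,-\frac12)$.

Let $x_i=(a,0)$ with $0<a\le\min\{\frac12,\rho_i,\sqrt{1-2\mu}\}$. The largest linearized component at $d=(d_a,d_b)$ is

$$1+\max\{-a-d_a,\ a^2+2ad_a+a^2|d_b|\}.$$

Its unique minimizer over $\mathbb R^2$ is $(a^+-a,0)$, where $a^+=a^2/(1+2a)$, and its minimum is $1-a^+>0$. This minimizer lies in $[X-x_i]\cap\rho_i\mathbb B$. Since $\lambda=1$, it is the only point of $D_i$.

For $\tau=1$, the test (5.1) reads $a^2-(a^+)^2\ge\mu(a^2+a^+)$. This holds because $a^+\le a^2\le1-2\mu$. Thus $x_{i+1}=(a^+,0)$ with $0<a^+\le a/2\le\rho_{i+1}$. By induction, a run started at such a point converges to $(0,0)$.

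The last two examples share their constraints. Let

$$X=[-2\beta,2\beta]^2,\qquad g(a,b)=1+\tfrac12a^2,\qquad f(a,b)=-c_1a+c_2b,$$

with $c_1,c_2>0$. The solution of (1.1) is $(0,-2\beta)$. Put $s_i=\lambda\rho_i$.

All iterates below satisfy $0<|a_i|<\min\{\beta,1/\beta\}$ and $|b_i|\le\beta$. At such points, $x_i+\beta\mathbb B\subset X$ and the linearized constraint is positive on $\beta\mathbb B$. Therefore

$$D_i=\{d\in\beta\mathbb B:\operatorname{sign}(a_i)\,d_a\le-s_i\},\qquad\nu_i=s_i|a_i|.$$

For $d_i=(d_a,d_b)$ we have $\Delta_i=\nabla f^Td_i+\alpha_{i+1}a_id_a$, and (5.1) is equivalent to

$$\tau\le\frac{2(1-\mu)|\Delta_i|}{\alpha_{i+1}d_a^2}. \tag{8.4}$$

**EXAMPLE 8.5** ($s:=\inf s_i>0$). Take $c_1=2\beta/\mu$, $c_2=\sqrt{\beta s}$, and let each $H_i$ be the identity. Start with

$$0<a_0<\min\{s,\ 1/\beta,\ 2(c_1+\beta)/\alpha_0\},\qquad0<b_0<\beta.$$

While $a_i>0$, we have $d_i=(-s_i,-c_2)$ and $N=c_1s_i+\theta s_i^2-(1-\theta)c_2^2\le s_i(c_1+\beta)$. We show by induction that

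$$\alpha_{i+1}a_i\le2(c_1+\beta)\qquad\text{and}\qquad0<a_{i+1}<a_i.$$

If $i\notin I$, the first inequality is inherited from the previous index, or from the choice of $a_0$. If $i\in I$, it follows from $\alpha_{i+1}\nu_i\le2N$. For the second, note that $|\Delta_i|=\alpha_{i+1}a_is_i-c_1s_i+c_2^2$ and $c_2^2\le\beta s_i$. So (8.4) gives

$$\tau_is_i\le2(1-\mu)\Big(a_i-\frac{c_1-\beta}{\alpha_{i+1}}\Big)\le(1-\mu)\Big(1+\frac{2\beta}{c_1+\beta}\Big)a_i\le(1-\mu^2)a_i.$$

At every stage the sum of the step lengths is at most $a_0/s<1$. Hence $b_i\ge b_0-c_2\ge-\beta$, and the iterates stay in the required region.

By Theorem 6.2(1), $a_i\to0$. The run thus converges to a point $(0,\bar b)$ with $\bar b\ge-\beta$. Its objective value exceeds the optimal value of (1.1) by at least $\beta c_2=\beta^{3/2}\sqrt s$.

**EXAMPLE 8.6** ($\theta=1$). Take $A=4/\mu$, $c_1=\beta$, $c_2=A\beta$, and $b_0=0$. We construct the run two steps at a time. At each even index, $a_i$ will be positive and can be prescribed as small as we wish.

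Let $i$ be even and take $H_i=\operatorname{diag}(1,A)$. Then $d_i=(-s_i,-\beta)$ and $N=s_i(\beta+s_i)$. If $(\beta+s_i)/a_i\ge2\alpha_i$, then

$$\alpha:=\alpha_{i+1}=\frac{\beta+s_i}{a_i},\qquad|\Delta_i|=s_i^2+A\beta^2.$$

The right side $T_i$ of (8.4) is then proportional to $a_i$. Require $a_i$ to be so small that the preceding condition holds, $T_i\le2^{-i}/8$, and both $a_i$ and $T_is_i$ are less than $\min\{\beta,1/\beta\}$.

Backtracking gives $T_i/2<\tau_i\le T_i$. Put $w=\tau_is_i-a_i$, so that $a_{i+1}=-w$. Since $s_i\le\beta/2$ and $\mu<\frac12$,

$$\alpha w\ge\frac{A\beta^2}{2s_i}-(\beta+s_i)\ge\Big(A-\frac32\Big)\beta\ge\frac{3\beta}\mu. \tag{8.7}$$

In particular, $0<w\le T_is_i\le T_i\beta/2$.

Now prescribe any $a'\in(0,(1-2\mu)w]$. Write $w+a'=te$, where $t$ is a power of $\frac12$ and $e\in(\beta/2,\beta]$. Then $t\le2T_i$. Take $H_{i+1}=\operatorname{diag}(\beta/e,A^2)$. The unconstrained minimizer $(e,-\beta/A)$ of the quadratic model belongs to $D_{i+1}$, so it is $d_{i+1}$. For this step $N=0$, and the penalty parameter is unchanged. Condition (8.4) becomes

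$$\tau e\le2(1-\mu)\Big(w+\frac{\beta+\beta^2/e}{\alpha}\Big).$$

By (8.7), the right side lies in $[2(1-\mu)w,\,2w)$. Thus $t$ is accepted and every larger trial step is rejected. Hence $a_{i+2}=a'$, and the construction continues.

The matrices lie in a compact positive definite set, and $\sum\tau_i\le\sum_{i\text{ even}}3T_i\le\frac12$. The run therefore converges, and $|b_i|\le\beta/2$ throughout. Its limit is not $(0,-2\beta)$.

This completes the proof of Theorem 8.1. ∎

*Remarks.* (1) With $\theta=1$, $\lambda<1$, and a constant radius, Example 8.5 shows that the original algorithm fails to solve (1.1) from an open set of starting points. Example 8.6, in contrast, uses specially chosen matrices, and no such robustness is claimed for it.

(2) Take $\rho_i\equiv\rho$ and $\lambda,\theta<1$ in Example 8.5. The constants $G$, $R$, and $1/h$ stay bounded as $\rho\downarrow0$, while the limiting error is at least $\beta^{3/2}\sqrt{\lambda\rho}$. The square root in (6.3) therefore cannot be improved.
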